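# Given Domains in Generative Gradual Domain Adaptation: Lower Bounds and Constructions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation carries a classifier from a labeled source to an unlabeled target through unlabeled intermediate domains. The GOAT algorithm of He et al. (2024) economizes on these domains: it joins consecutive given domains by Wasserstein geodesics and self-trains along them. We determine how few given domains suffice for these geodesics to carry the labels correctly, even when the domains are chosen with knowledge of the target labels. We exhibit a binary task in $[0,1]^d$ with margin $\gamma$ on which any $T-1$ given domains, with densities bounded by $D_1,\dots,D_{T-1}$, yield accuracy at most
$$\tfrac12+ed\,\bigl(64\gamma^2D_1\cdots D_{T-1}\bigr)^{1/(T+1)}.$$
The threshold $\gamma^{-2}$ for the product of the densities is sharp. We also prove a lower bound that uses only the Lipschitz constant of the classifiers, and we match both bounds by simulating a permutation network with optimal transport. In fixed dimension, the optimal number of steps is $\Theta(1+\log(1/\gamma)/\log\Lambda)$ if densities may grow by a factor $\Lambda$. For $K$ classes, it is $\Theta(1+\log K/\log\Lambda)$ if densities are unrestricted and margins may shrink by a factor $\Lambda$.

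## 1 Introduction

A classifier trained on one distribution can fail on a distant one, and unlabeled target data alone may not repair it. Gradual domain adaptation (GDA) assumes that the learner also receives unlabeled data from domains that lie in between. Kumar et al. (2020) analyzed self-training along such a sequence when every shift is smaller than the margin $\gamma$. Under that condition, a shift of constant size requires $\Omega(1/\gamma)$ domains. Wang et al. (2022) and He et al. (2024) bounded the target error in terms of the Wasserstein length of the sequence, and Saberi et al. (2024) controlled error propagation for restricted families of distributions.

Because intermediate data are hard to collect, He et al. (2024) proposed to generate most of them. Their algorithm, GOAT, computes an optimal transport plan between each pair of consecutive *given* domains and self-trains on domains interpolated from the plan. More recent generators use semi-dual transport (Chen et al., 2026) or flow matching (Huang et al., 2026). In the experiments of He et al., generation does not remove the need for given domains. On Rotated MNIST, GOAT stays below 50% accuracy with none and exceeds 80% with four. Their theory does not quantify this need, which leaves the following questions.

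> *How many given domains does GOAT need if it may generate as many as it likes? How far can that number be reduced by choosing the given domains in the best possible way?*

We answer both questions up to factors that depend on the feature dimension (Table 1). To our knowledge, no lower bound on this number that grows with the difficulty of the task was known.

**Table 1.** Worst-case number of steps between given domains, for $K$ classes and margin $\gamma$.

| Requirement on the given domains | Number of steps | Source |
|---|---|---|
| Shifts below $\gamma$, no generation | $\Omega(1/\gamma)$ | Condition of Kumar et al. (2020) |
| Density grows by at most $\Lambda$ | $\Theta(1+\log(1/\gamma)/\log\Lambda)$ | Theorems 1 and 3 |
| Margin shrinks by at most $\Lambda$ | $\Theta(1+\log K/\log\Lambda)$ | Theorems 2 and 3 |

Thus, if the given domains resemble the source in density, generation can reduce their number from $1/\gamma$ to $\log(1/\gamma)$ and no further. The analysis has three parts.

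1. We prove an inequality that controls two consecutive transport maps at once. It gives the density lower bound with explicit constants and the sharp threshold $\gamma^{-2}$.
2. We count the labelings that a short chain of plans can deliver. This gives a lower bound for Lipschitz classifiers with no density assumption.
3. We construct, for every task, a chain of matching length along which every label arrives correctly.

The closest mathematical work concerns factorization into transport maps. Ballantine (1968) showed that every matrix with positive determinant is a product of five positive definite matrices. Abdelgalil and Georgiou (2024, 2026a) studied the rearrangements produced by composing transport maps. They then proved that, on a closed connected manifold, every diffeomorphism isotopic to the identity is a finite composition of such maps (2026b). We count the factors needed when the intermediate distributions must keep a margin or a bounded density. Under either constraint, no uniform bound like Ballantine's holds.

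## 2 Preliminaries

**Notation.** The encoder is fixed, and features lie in $Q=[0,1]^d$ with $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $C_d$ for constants that depend only on $d$. Transport always uses the quadratic cost.

We use three standard facts (Villani, 2009).

- The support of an optimal plan is cyclically monotone: permuting the destinations of finitely many of its pairs cannot lower their total cost. In particular, it is *monotone*, meaning that $\langle x-x',y-y'\rangle\ge0$ for any two of its pairs.
- Between measures on $Q$ with densities, the optimal plan is unique and is induced by the gradient of a convex function on $\mathbb R^d$. All subgradients of this function can be taken in $Q$. Conversely, the gradient of a convex function is optimal onto its image.
- Translating or positively rescaling either measure does not change which points are matched.

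### 2.1 Problem Setup

**Definition 1 (Domains and Tasks).** A *domain* is a probability density on $Q$ together with a labeling $Q\to\{0,\dots,K-1\}$. It has *margin* $\gamma$ if the supports of different classes are at distance at least $\gamma$. A *task with margin $\gamma$* is a source and a target domain that both have margin $\gamma$ and have the same class probabilities.

**Definition 2 (Chains).** A *chain with $T$ steps* is a sequence of domains $\mu_0,\dots,\mu_T$ from the source to the target. The domains $\mu_1,\dots,\mu_{T-1}$ are the given domains. The *trajectory* $(X_0,\dots,X_T)$ starts at a random source point and follows the optimal maps between consecutive feature distributions. With $Y_t$ the label of $X_t$ in $\mu_t$, the *transport accuracy* is
$$\mathrm{acc}=\Pr(Y_0=Y_T).$$
Step $t$ is *faithful* if $Y_{t-1}=Y_t$ almost surely.

Moving labels along a transport plan goes back to Courty et al. (2017). A faithful step remains faithful when it is reversed.

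**Remarks on Faithfulness.** He et al. (2024) motivate GOAT by identifying the Wasserstein distance between joint distributions with the distance between feature distributions. For $W_2$, the two are equal exactly when the step is faithful. Our results therefore count the given domains needed to justify this identification. Covariate shift between source and target does not help, since any task acquires it once the target is translated off the source, and translation leaves the plans unchanged.

**Remarks on Finite Samples.** Fix a chain and replace each domain by $n$ independent samples. Almost surely, the empirical plans converge weakly to the population plans (Villani, 2009, Theorem 5.20). Since those are induced by maps, the empirical trajectories also converge in law. Hence the empirical transport accuracy tends to $\mathrm{acc}$, and more unlabeled data cannot overcome our lower bounds.

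### 2.2 GOAT as Label Transport

GOAT inserts the laws of $(1-\frac jG)X_{t-1}+\frac jGX_t$, for $0<j<G$, between consecutive domains. Each classifier assigns hard pseudo-labels to the next domain, and the next classifier is trained on them.

A classifier consists of $R$-Lipschitz scores $h_0,\dots,h_{K-1}$ and predicts a class with the largest score. It *fits* $(x,y)$ if $h_y(x)\ge h_c(x)+1$ for all $c\ne y$. A trajectory is *fitted* if, at every stage, the trained classifier fits its current point and training label. Let $\eta$ be the probability that a trajectory is not fitted.

**Proposition 1 (GOAT Follows the Plans).** *Let $G>2R\sqrt d$.*

1. *On a fitted trajectory, the final prediction is $Y_0$. Two fitted trajectories with different source labels stay at distance at least $1/R$. In particular, the target accuracy of GOAT is at most $\mathrm{acc}+\eta$.*
2. *Suppose that every step is faithful and every $\mu_t$ has margin $\sqrt2/R$. If each stage minimizes the population multiclass hinge loss over all $R$-Lipschitz classifiers, then GOAT has zero target error.*

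Our lower bounds thus apply to GOAT when self-training fits its pseudo-labels. A learner that overrides them on a fraction $\eta$ of the trajectories can gain at most $\eta$.

## 3 Theoretical Analyses

We first bound how quickly two consecutive steps can separate a pair of trajectories (Lemma 1), and then apply the bound along a chain (Theorem 1). A separate argument handles unrestricted densities (Theorem 2). All proofs are in Appendix A.

### 3.1 Separation over Consecutive Steps

For two trajectories, the inner product $\langle X_{t-1}-X'_{t-1},X_t-X'_t\rangle$ is nonnegative by monotonicity. We use it in place of their squared distance.

**Lemma 1 (Two-Step Inequality).** *Let $X,U,V$ be $Q$-valued random vectors with densities, such that $(X,U)$ and $(U,V)$ are optimal couplings. Suppose that the density of $X$ is at most $D$. Then there is a random variable $L\ge1$ with*
$$\Pr(L>\lambda)\le dD/\lambda\qquad(\lambda>0)$$
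*such that any two outcomes outside a fixed null set satisfy*
$$\langle U-U',V-V'\rangle\le\max(L,L')\,\langle X-X',U-U'\rangle. \tag{1}$$

The lemma requires no regularity of the maps and no bound on the densities of $U$ and $V$. Its proof uses the Alexandrov–Bakelman–Pucci contact-set method, with a transport potential in place of the usual paraboloid. That substitution is familiar from the linearized Monge–Ampère equation (Caffarelli and Gutiérrez, 1997).

### 3.2 Lower Bound under Bounded Density

**Example 1 (Stripes to Bands).** Let $N$ be even and $\gamma=1/(2N)$. The source is uniform on the stripes
$$\{x\in Q:\ s/N\le x_1\le s/N+\gamma\},\qquad s=0,\dots,N-1,$$
and stripe $s$ has label $s\bmod2$. The target is uniform on two bands: $\{x_2\le1/4\}$ with label $0$, and $\{x_2\ge3/4\}$ with label $1$. Both domains have density $2$ and margin $\gamma$.

**Theorem 1 (Density Lower Bound).** *Consider any chain for Example 1 whose given domains have densities at most $D_1,\dots,D_{T-1}$. Then*
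$$\mathrm{acc}\le\frac12+ed\,\bigl(64\gamma^2D_1\cdots D_{T-1}\bigr)^{1/(T+1)}. \tag{2}$$
*In particular, if $D\ge1$, every $D_t\le D$ and $\mathrm{acc}\ge3/4$, then*
$$T+1\ge\frac{2\log(1/(8\gamma))}{\log(4edD)}.$$

**Proposition 2 (Sharpness of the Threshold).** *Example 1 has a faithful chain with two given domains and $D_1D_2=480\gamma^{-2}$.*

**Remark.** A chain can be lengthened by repeating the target. So for fixed $d$ and every fixed $T\ge3$, the least product $D_1\cdots D_{T-1}$ that allows accuracy $3/4$ is $\Theta(\gamma^{-2})$. If the product is $o(\gamma^{-2})$, the advantage over random guessing tends to zero.

**Comparison with He et al. (2024).** Path length does not detect this obstruction. In Example 1, one can shrink every stripe in the second coordinate onto its band, and then widen the stripes until they fill the bands. This path preserves labels, keeps margin $\gamma$ and density at most $8$, and moves every point a total distance of at most $2$. Nevertheless, no $o(\log(1/\gamma))$ domains from this path, or from any other path of bounded density, give an advantage bounded away from zero.

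**Comparison with Mixing Bounds.** Following nearby particles and summing the logarithms of their expansion factors is the method of Crippa and De Lellis (2008) for the mixing problem of Bressan (2003). Their maximal-function estimate controls distances one map at a time, which in our setting leads to a threshold of order $\gamma^{-1}$. Lemma 1 pays the same density factor for a quantity that scales as a squared distance, and so reaches $\gamma^{-2}$.

### 3.3 Lower Bound for Lipschitz Classifiers

We now allow arbitrary intermediate data, including finite data sets chosen by a teacher. Call a set of sequences $(x_0,\dots,x_T)\in Q^{T+1}$ a *monotone family* if
$$\langle x_{t-1}-x'_{t-1},x_t-x'_t\rangle\ge0$$
for every $t$ and every two members. The trajectories of any chain of optimal plans form such a family, up to a null set.

**Theorem 2 (Margin Lower Bound).** *Let $\gamma=1/(2N)$, $2\le K\le N^d$, $R\ge N$ and $T\ge1$. There is a $K$-class task with margin $\gamma$, whose source and target are both uniform on the cubes*
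$$N^{-1}\bigl(z+[0,\tfrac12]^d\bigr),\qquad z\in\{0,\dots,N-1\}^d,$$
*with the following property. Take any monotone family of sequences that start and end in these cubes. Suppose that members with different source labels are at distance at least $1/R$ at every time. Then the members whose source and target labels agree reach at most a fraction*
$$C_d(\gamma R)^dK^{-1/(2T)} \tag{3}$$
*of the target cubes.*

By Proposition 1, the target accuracy of GOAT with $R$-Lipschitz classifiers is at most $\eta$ plus (3). If $R=O(1/\gamma)$ and $T=o(\log K)$, then (3) tends to zero.

## 4 Routing Labels with Optimal Transport

### 4.1 Motivations

To match the lower bounds, we must move many small labeled pieces to prescribed places in few steps while keeping them apart. A permutation network solves the combinatorial part of this problem by rewriting one digit of an address at a time (Beneš, 1965). As in the shuffle networks of Stone (1971), we rotate the digits so that each one in turn becomes the least significant. Rewriting that digit is then a local motion. It remains to realize both operations by optimal plans.

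### 4.2 Steps with a Prescribed Plan

**Lemma 2 (Three Kinds of Steps).** *Consider compactly supported measures with densities.*

*(a) A map whose $i$-th coordinate is a nondecreasing function of $x_i$, for every $i$, is optimal onto its image.*

*Next, let $\rho=\sum_s\rho_s$ and $\rho'=\sum_s\rho'_s$ be finite sums indexed by integers. Assume that the supports within each sum are disjoint and that $\rho_s$ and $\rho'_s$ have equal mass. The optimal plan sends every $\rho_s$ optimally to $\rho'_s$ under either of the following conditions.*

*(b) Each set $Z_s=\operatorname{supp}\rho_s\cup\operatorname{supp}\rho'_s$ has diameter smaller than its distance to every other such set.*

*(c) Whenever $s<s'$ and $r<r'$, we have $\langle x'-x,y'-y\rangle>0$ for all $x,x',y,y'$ in the supports of $\rho_s,\rho_{s'},\rho'_r,\rho'_{r'}$, respectively.*

A *token* at $z\in\mathbb Z^d$ is a uniform measure, of any mass, on $z+[0,\frac12]^d$.

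**Lemma 3 (Routing).** *Let $b\ge2$ and $\ell\ge1$ be integers. Tokens at distinct positions of $\{0,\dots,b^\ell-1\}^d$ can be moved to any prescribed distinct positions of that set in at most $32d\ell$ steps. At each step, the optimal plan sends every token to its own next position. Throughout, the tokens occupy distinct integer positions in $[0,25db^{\ell+3})^d$.*

### 4.3 Proposed Construction

The chain for a general task is built in three stages.

1. Replace each occupied grid cell of the source, and of the target, by a token of the same mass and label.
2. Give each class its own isolated cube, and route the source and target tokens of that class into it.
3. Join the two resulting domains by one step, and traverse the target side in reverse.

**Theorem 3 (Short Faithful Chains).** *Let $b\ge2$ be an integer and $\kappa=10^4d^3b^4$. Consider a task with $K$ classes and margin $\gamma\le1$.*

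1. *There is a faithful chain with at most $70d\lceil\log_b(200d^2/\gamma)\rceil$ steps in which every domain has margin $\gamma/\kappa$. If the source and target have density at most $D$, then every domain has density at most $\kappa^dD$.*
2. *There is a faithful chain with at most $150d\lceil\log_b(400d^2K)\rceil$ steps in which every domain has margin $\gamma/(36d^2\kappa)$.*

By Proposition 1, GOAT has zero error on these chains for suitable $R$ and $G$. The construction uses the target labels, so it describes the best possible given domains. It is not a procedure that the learner could run.

### 4.4 Optimal Number of Given Domains

Say that a chain *succeeds* if $\Pr(Y_0=\dots=Y_T)\ge3/4$. Consider all tasks with margin $\gamma$ and at most $K$ classes.

- Let $T^*_{\rm mar}$ be the least $T$ such that every such task has a successful $T$-step chain whose domains have margin $\gamma/\Lambda$.
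- Let $T^*_{\rm den}$ be the least $T$ such that, for every $D$, every such task with densities at most $D$ has a successful $T$-step chain with densities at most $\Lambda D$.

**Corollary 1 (Optimal Number of Steps).** *There is a constant $\Lambda_d$ such that, for $\Lambda\ge\Lambda_d$ and $2\le K\le(4\gamma)^{-d}$,*
$$T^*_{\rm den}=\Theta\Bigl(1+\frac{\log(1/\gamma)}{\log\Lambda}\Bigr),\qquad T^*_{\rm mar}=\Theta\Bigl(1+\frac{\log K}{\log\Lambda}\Bigr),$$
*with constants that depend only on $d$. The same rates hold if every step must be faithful.*

For binary labels, a bounded number of given domains can therefore preserve the margin up to a constant factor. On Example 1, however, one of them must then have a density that grows polynomially in $1/\gamma$.

## 5 Conclusion

Geodesic generation can reduce the number of given domains exponentially, but under bounded density a logarithmic number remains necessary. We determined the order of this number for all sufficiently large density and margin budgets. We also found the sharp threshold $\gamma^{-2}$ for the product of the densities on a binary task.

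The results concern exact quadratic-cost plans in a fixed feature space, and self-training that fits its pseudo-labels. The hard tasks fill that space, and the constants in Corollary 1 depend on its dimension. Entropic plans and the optimal dependence on the dimension remain open.

## Appendix A. Proof

### A.1 Proof of Proposition 1

A difference of two scores is $2R$-Lipschitz. Hence a classifier that fits $(x,y)$ predicts $y$ at all points closer than $1/(2R)$ to $x$. For the same reason, two points that it fits with different labels are at least $1/R$ apart. Between stages, a trajectory moves at most $\sqrt d/G<1/(2R)$. The label of a fitted trajectory therefore never changes, which proves the first claim.

For the second claim, take two trajectories with different labels, and let $u,v$ be their differences at times $t-1$ and $t$. Since $\langle u,v\rangle\ge0$,
$$|(1-s)u+sv|^2\ge(1-s)^2|u|^2+s^2|v|^2\ge R^{-2}\qquad(0\le s\le1).$$
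So every generated domain, labeled by $Y_0$, has margin $1/R$. The scores $h_c(x)=-R\operatorname{dist}(x,\text{class }c)$ have zero hinge loss on it, where an empty class receives the score $-1$. By induction, each minimizer fits almost every point and passes correct pseudo-labels to the next stage. ∎

### A.2 Proof of Lemma 1

We use the superadditivity of the Monge–Ampère measure (Figalli, 2017, Chapter 2). It states that, for convex $F_1,F_2:\mathbb R^d\to\mathbb R$ and a Borel set $S$,
$$\operatorname{vol}\partial(F_1+F_2)(S)\ge\operatorname{vol}\partial F_1(S)+\operatorname{vol}\partial F_2(S). \tag{4}$$

Write $U=\nabla\phi(X)$ and $V=\nabla g(U)$, where $\phi$ and $g$ are convex and have subgradients in $Q$. Define
$$f(u)=\max_{x\in Q}\ \{\langle x,u\rangle-\phi(x)\}.$$
The set $\partial f(u)\subseteq Q$ consists of the maximizers, so $X\in\partial f(U)$. Since $U$ has a density, $f$ and $g$ are almost surely differentiable at $U$, and $X=\nabla f(U)$.

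For $F\in\{f,g\}$, let $\beta_F(z,u)=F(z)-F(u)-\langle\nabla F(u),z-u\rangle\ge0$. Set
$$L=\inf\{\lambda\ge1:\ \beta_g(z,U)\le\lambda\beta_f(z,U)\text{ for all }z\}.$$
This is measurable, because rational $z$ suffice. For two outcomes with finite $L$ and $L'$,
$$\beta_g(U',U)+\beta_g(U,U')\le\max(L,L')\bigl(\beta_f(U',U)+\beta_f(U,U')\bigr),$$
which is (1).

It remains to bound the tail of $L$. Since $D\ge1$, we may assume $\lambda>1$. Put $\varepsilon=1/\lambda$ and $\psi=f-\varepsilon g$, and let $H(u)=\max_{x\in Q}\langle x,u\rangle$. We have $f\ge H-\max_Q\phi$ and $g\le H+g(0)$, so
$$\psi\ge(1-\varepsilon)H-\text{const}.$$
Let $\Psi$ be the convex envelope of $\psi$, which is finite, and let $S=\{\Psi=\psi\}$, which is closed. For every $\xi\in(0,1-\varepsilon)^d$, the function $\psi(u)-\langle\xi,u\rangle$ is coercive. At a minimizer $u$, we have $u\in S$ and $\xi\in\partial\Psi(u)$. Therefore
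$$\operatorname{vol}\partial\Psi(S)\ge(1-\varepsilon)^d.$$

Next, $\Psi+\varepsilon g\le f$, with equality on $S$. This gives $\partial(\Psi+\varepsilon g)(S)\subseteq\partial f(S)\subseteq Q$. By (4),
$$\operatorname{vol}\bigl(Q\setminus\partial f(S)\bigr)\le1-(1-\varepsilon)^d\le d\varepsilon.$$

Almost surely, $X$ is an interior point of $Q$ at which $\phi$ is differentiable. In that case $X\in\partial f(u)$ forces $u=\nabla\phi(X)=U$. Hence $\Pr(U\notin S)\le dD\varepsilon$.

Finally, if $U\in S$, then $\psi$ has a supporting affine function at $U$, and its slope must be $\nabla\psi(U)$. This says that $\beta_f(\cdot,U)\ge\varepsilon\beta_g(\cdot,U)$, so $L\le\lambda$. ∎

### A.3 Proof of Theorem 1

Exchange stripes $2a$ and $2a+1$ by translation, for every $a$. Let $X'_0$ be the image of $X_0$, and let $(X'_t)$ be its trajectory. The two trajectories have the same law and opposite source labels, and $|X_0-X'_0|=2\gamma$.

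Let $E$ be the event that both end with their correct labels. Then $\alpha:=\Pr(E)\ge2\,\mathrm{acc}-1$, and we may assume $\alpha>0$. On $E$, the endpoints lie in different bands, so $|X_T-X'_T|\ge1/2$.

Extend both trajectories by identity steps, setting $X_{-1}=X_0$ and $X_{T+1}=X_T$. Put $D_{-1}=D_0=2$ and
$$q_t=\langle X_{t-1}-X'_{t-1},X_t-X'_t\rangle,\qquad 0\le t\le T+1.$$
Then $q_0=4\gamma^2$, and $q_{T+1}\ge1/4$ on $E$. For $0\le t\le T$, apply Lemma 1 to $(X_{t-1},X_t,X_{t+1})$, and let $\bar L_t$ be the larger of the values of $L$ on the two trajectories. We obtain
$$q_{t+1}\le\bar L_tq_t,\qquad\Pr(\bar L_t>\lambda)\le2dD_{t-1}/\lambda.$$
Thus $\prod_{t=0}^T\bar L_t\ge1/(16\gamma^2)$ on $E$.

With $a_t=2dD_{t-1}/\alpha$, we have $\Pr(\bar L_t>a_te^s\mid E)\le e^{-s}$ for $s\ge0$. Integrating gives $\mathbb E[\log\bar L_t\mid E]\le\log(ea_t)$. Summing over $t$,
$$\frac1{16\gamma^2}\le\Bigl(\frac{2ed}{\alpha}\Bigr)^{T+1}\cdot4D_1\cdots D_{T-1}.$$
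Together with $\mathrm{acc}\le(1+\alpha)/2$, this proves (2). Under the additional hypotheses, (2) gives $(4edD)^{T+1}\ge(8\gamma)^{-2}$, which is the last claim. ∎

### A.4 Proof of Proposition 2

It suffices to treat $d=2$, since the other coordinates can remain uniform and fixed. Let $\mu_1$ be the image of the source under $(x_1,x_2)\mapsto(x_1,\gamma^2x_2/6)$. To obtain $\mu_2$, shrink each source stripe in the second coordinate onto the band of its label, and divide the first coordinate by $5$. The densities are $D_1=12\gamma^{-2}$ and $D_2=40$.

The first step is faithful by Lemma 2(a). For the second, index the pieces by stripe. The inner product in Lemma 2(c) is then at least $\gamma^2/5-\gamma^2/6>0$. For the third, index the pieces by class. The inner product is then at least $1/4-1/5>0$. ∎

### A.5 Proof of Theorem 2

Choose a multiple $M$ of $N$ with $\sqrt dR<M\le2\sqrt dR$. Partition $Q$ into half-open *fine cells* of side $1/M$, closed along the upper boundary of $Q$. Each has diameter less than $1/R$. Call a set of pairs of fine cells *admissible* if a single monotone subset of $Q\times Q$ meets all its pairs.

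**Counting Admissible Sets.** We claim that, for $1\le m\le M^d$, the number of admissible sets of size at most $m$ is at most
$$\bigl(C_dM^{2d}/m^2\bigr)^m. \tag{5}$$
The argument combines the parametrization of Minty (1962) with the usual count of Lipschitz functions (Kolmogorov and Tikhomirov, 1959).

On a monotone set,
$$|(x-y)-(x'-y')|\le|(x+y)-(x'+y')|.$$
Hence $x-y=F(x+y)$ for a function $F$ with $1$-Lipschitz coordinates. Extend each coordinate to a $1$-Lipschitz function from $[0,2]^d$ to $[-1,1]$.

Let $k=\lceil m^{1/d}\rceil$, so that $k\le M$ and $m\le k^d\le2^dm$. Divide $[0,2]^d$ into cubes of side $1/k$, and record $\lfloor kF\rfloor$ at their centers. At adjacent centers, each recorded coordinate changes by at most $1$. The number of records is therefore at most
$$(2k+1)^d\,3^{d(2k)^d}\le C_d^m.$$
Given the record, the pairs $(x,y)$ with $x+y$ in a particular cube lie in a known set of diameter at most $C_d/k$. That set meets at most $C_d(M/k)^{2d}$ pairs of fine cells. So the record confines the admissible set to a list of $P\le C_dM^{2d}/m$ pairs, which we pad so that $P\ge m$. The list has at most $(eP/m)^m$ subsets of size at most $m$. This proves (5).

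**Choosing the Task.** Let $n=N^d$. Label the source cubes so that each class has $\lfloor n/K\rfloor$ or $\lceil n/K\rceil\le2n/K$ cubes. Obtain the target labeling by permuting the cubes uniformly at random. The probability that $m$ specified target cubes receive $m$ specified labels is at most
$$\frac{(2n/K)^m}{n(n-1)\cdots(n-m+1)}\le(2e/K)^m. \tag{6}$$

Suppose that a family as in the theorem reaches $m$ target cubes with correct labels. Choose one such member for each cube. Let $S_t$ be the set of pairs of fine cells that the chosen members occupy at times $t-1$ and $t$. Each $S_t$ is admissible and has size at most $m$.

The sequence $(S_1,\dots,S_T)$ determines the $m$ target cubes and their labels. Indeed, the labels of the occupied cells at time $0$ are known from the source. Members that share a fine cell have the same source label, so each occupied cell at time $t$ inherits the label of any predecessor in $S_t$. Finally, each occupied cell at time $T$ meets exactly one target cube.

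By (5), (6) and a union bound, such a family exists with probability at most
$$\Bigl[\bigl(C_dM^{2d}/m^2\bigr)^T\cdot2e/K\Bigr]^m.$$
This is less than $1$ when $m$ is the least integer greater than $m_0=\sqrt{2eC_d}\,M^dK^{-1/(2T)}$. Hence, for some target labeling, no family reaches more than $m_0$ cubes correctly. If this integer exceeds $n$, the same conclusion is trivial. Since $M/N\le4\sqrt d\,\gamma R$, dividing $m_0$ by $n$ gives (3). ∎

### A.6 Proof of Lemma 2

The map in (a) is almost everywhere the gradient of a sum of convex functions of one variable, so it is optimal.

For (b) and (c), the optimal plan induces a flow between the indices, with equal inflow and outflow at each index. Suppose that some mass changes its index.

Under (b), the flow contains a cycle $s_1\to\dots\to s_m\to s_1$ of distinct indices with $m\ge2$. Choose pairs $(x_a,y_a)$ in the support of the plan with $x_a\in Z_{s_a}$ and $y_a\in Z_{s_{a+1}}$, reading subscripts cyclically. Then $|x_a-y_{a-1}|<|x_a-y_a|$ for every $a$, which contradicts cyclical monotonicity.

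Under (c), let $s$ be the least index that exchanges mass with another. There is flow $s\to r$ and flow $s'\to s$ for some $r,s'>s$. Corresponding support pairs $(x,y)$ and $(x',y')$ satisfy $\langle x'-x,y-y'\rangle>0$, which contradicts monotonicity.

In both cases, each restriction of the optimal plan is itself optimal. ∎

### A.7 Proof of Lemma 3

A position is described by $d\ell$ digits in base $b$. We keep the digit slots in $d$ ordered lists, common to all tokens, with list $i$ spelling coordinate $i$. Every list will have length between $\ell-1$ and $\ell+1$, and an empty list spells $0$. Put
$$B=5db,\qquad A=5Bb,\qquad B'=Bb^{\ell+1}.$$

**Two Basic Operations.** A *respacing* changes each integer coordinate by a strictly increasing integer-valued map. The resulting translations of the tokens extend to a coordinatewise nondecreasing map. By Lemma 2(a), a respacing is optimal.

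A *turn* acts on groups indexed by $t\in\{0,\dots,b-1\}$. Each group is supported in its anchor point plus $[0,1/B]^d$. Given a permutation $\sigma$ and $i\ne j$, the turn translates the groups so that their anchors move as
$$te_i\ \longrightarrow\ te_i+\sigma(t)e_j\ \longrightarrow\ \sigma(t)e_j.$$
Index the groups by $t$ in the first step and by $\sigma(t)$ in the second. In the condition of Lemma 2(c), the two differences of anchors have inner product at least $1$, and their norms are at most $b$ and $2b$. Passing from anchors to points changes each difference by a vector of norm at most $r=\sqrt d/B\le1/(5b)$. The inner product is therefore at least $1-3br-r^2>0$.

Thus each group is sent optimally to its own translate, and that optimal map is the translation. The same holds for any translated and rescaled turn.

**Bottom Moves.** A bottom move takes the last digit $t$ of list $i$ and appends $\sigma_u(t)$ to list $j\ne i$. Here $u\in\mathbb Z^d$ is the position spelled by the remaining digits, and $\sigma_u$ is an arbitrary permutation depending on $u$. With $z$ and $z'$ the old and new positions, use the four steps
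$$z\to Au+Bte_i\to Au+B\bigl(te_i+\sigma_u(t)e_j\bigr)\to Au+B\sigma_u(t)e_j\to z'.$$
The first and last steps are respacings. During the middle two, the tokens with a given $u$ stay in a set of diameter at most $3Bb$. That set is at distance at least $A-Bb=4Bb$ from the sets for other values of $u$. By Lemma 2(b), the transport splits over $u$, and each part is a turn at scale $B$.

**Top Moves.** A top move takes the first digit $t$ of list $i$ and puts it at the front of list $j$. With $u$ as before, use
$$z\to u+B'te_i\to u+B't(e_i+e_j)\to u+B'te_j\to z'.$$
The first and last steps are again respacings. Since $u+[0,\frac12]^d\subseteq[0,b^{\ell+1}]^d$, the middle two form a turn at scale $B'$.

In both kinds of move, the positions remain distinct and lie in $[0,Ab^{\ell+1})^d=[0,25db^{\ell+3})^d$.

**The Schedule.** For each $i=2,\dots,d$, repeat the following pair of moves $2\ell$ times: a bottom move from list $i$ to list $1$, then a top move from list $1$ to list $i$. One repetition rotates, by one place, the circular sequence formed by list $1$ followed by list $i$ reversed. So this sweep gives every slot at least one bottom move and restores the lists. Follow it by the same sweep in reverse. The total is $32(d-1)\ell$ steps.

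Number the $m=d\ell$ slots in the order of their first bottom moves. The schedule lets us rewrite slots $1,2,\dots,m,\dots,2,1$ in that order, each by a permutation that depends on the other digits. All remaining bottom moves use the identity.

These rewrites realize every permutation $\pi$ of the $m$-digit words (Beneš, 1965). To recall the proof, join the last $m-1$ digits of each word $w$ to the last $m-1$ digits of $\pi(w)$. This defines a $b$-regular bipartite multigraph, which has a proper edge coloring with $b$ colors by König's theorem. Write the color of each word in slot $1$, route the words of all colors in parallel by induction, and then write the final digit in slot $1$.

Extending the prescribed reassignment of tokens to a permutation completes the proof. ∎

### A.8 Proof of Theorem 3

Let $N=\lceil2\sqrt d/\gamma\rceil\le3\sqrt d/\gamma$, and rescale the source and target by $N$. Each unit grid cell then contains mass from at most one class.

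**Part 1.** Apply $x\mapsto3d\lfloor x\rfloor+(x-\lfloor x\rfloor)$ coordinatewise to the source. This step is faithful by Lemma 2(a). Next, replace the contents of each translated cell by a token of the same mass and label at its corner. This step is faithful by Lemma 2(b), since $\sqrt d<3d-1$. Treat the target in the same way. Each side now has at most $N^d$ tokens.

For each nonempty class $c$, let $s_c$ be the least power of two such that $s_c^d$ is at least the number of its tokens on either side. Then
$$\sum_cs_c^d\le2^{d+1}N^d\le(4N)^d.$$
Placing dyadic cubes in decreasing order of size packs cubes $v_c+[0,s_c)^d$, with integer corners, disjointly into a cube of side at most $8N$. Define
$$H_c=8d\,v_c+3d\,s_c(1,\dots,1)+[0,s_c]^d.$$
The cube $H_c$ has room for $s_c^d$ tokens. Its diameter is $\sqrt d\,s_c$, and its distance to every other $H_{c'}$ is at least $3ds_c$.

All these positions lie in $[0,64dN)^d$. Apply Lemma 3 with $\ell=\lceil\log_b(64dN)\rceil$ to route the source tokens of each class $c$ into $H_c$, and do the same for the target tokens. The step between the two resulting domains is faithful by Lemma 2(b), because the class masses agree. Reversing the target side gives a faithful chain whose number of steps is at most
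$$2(2+32d\ell)+1\le70d\ell\le70d\lceil\log_b(200d^2/\gamma)\rceil.$$

Every given domain lies in a cube of side $W=25db^{\ell+3}\le1600d^2b^4N$, and its classes are at least $1/2$ apart. After rescaling to $Q$, its margin is at least $1/(2W)\ge\gamma/\kappa$. If the original densities are at most $D$, then the translated cells have density at most $DN^{-d}$, and each token has mass at most $DN^{-d}$. The rescaled densities are thus at most $D(2W/N)^d\le\kappa^dD$.

**Part 2.** If $K>N$, the chain from Part 1 is already short enough. Assume $K\le N$.

Cut the rescaled source into blocks $Kv+[0,K)^d$. Translate each block to the corner $3dKv$, which is a faithful step by Lemma 2(a).

Fix a small $\varepsilon\in(0,\frac12]$. In each block of positive mass, consider the task of moving class $c$ to the uniform measure of the same mass on
$$3dKv+ce_1+[0,\varepsilon]^d.$$
Relative to the side of the block, this task has margin $1/(2K)$. Part 1 solves it inside the block in at most $70d\lceil\log_b(400d^2K)\rceil$ steps, keeping the classes at least $1/(2\kappa)$ apart. Pad these chains to a common length by repeating domains. By Lemma 2(b), they can be run in all blocks simultaneously.

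Put $s=3dKv_1+c$, and note that $s$ determines $c$. Move the corners of the small cubes in three further steps, adding masses when cubes coincide:
$$3dKv+ce_1\ \longrightarrow\ se_1\ \longrightarrow\ se_1+ce_2\ \longrightarrow\ ce_2.$$
Index the pieces by $s$ in the first two steps and by $c$ in the third. At the corners, the inner product in Lemma 2(c) is at least $1$. It stays positive on the cubes when $\varepsilon$ is small enough, so these steps are faithful. Different classes remain at least $1/2$ apart.

The final domain depends only on the class masses and on $\varepsilon$. Perform the same construction from the target and reverse it. The total number of steps is at most
$$2\bigl(4+70d\lceil\log_b(400d^2K)\rceil\bigr)\le150d\lceil\log_b(400d^2K)\rceil.$$
All domains lie in a cube of side $6dN$. After rescaling, their margin is at least $1/(12dN\kappa)\ge\gamma/(36d^2\kappa)$. ∎

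### A.9 Proof of Corollary 1

For the upper bounds, take $b=\lfloor\Lambda^{1/(8d)}\rfloor$ in Theorem 3. If $\Lambda_d$ is large enough, then $b\ge2$, $(36d^2\kappa)^d\le\Lambda$ and $\log b\ge(\log\Lambda)/(16d)$. Both chains are faithful and have the stated lengths.

For the lower bounds, the hypotheses imply $\gamma<1/4$. Let $N$ be the largest even integer that is at most $1/(2\gamma)$. Then $N\ge1/(4\gamma)$, so $K\le N^d$ and $\gamma\le1/(2N)\le2\gamma$.

Under the density budget, apply Theorem 1 with all $D_t\le2\Lambda$. A successful chain must satisfy
$$(8ed\Lambda)^{T+1}\ge(16\gamma)^{-2}.$$
Under the margin budget, apply Theorem 2 with $R=\Lambda/\gamma$ to the trajectories whose label never changes. Each target cube has mass $N^{-d}$, so success requires
$$\tfrac34\le C_d(2\Lambda)^dK^{-1/(2T)}.$$
Taking logarithms and using $T\ge1$ gives both lower bounds. ∎
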